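\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\chrv}{CHR$^\vee$}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\x}{\otimes}
\newcommand{\lp}{\multimap}
\newcommand{\one}{\mathbf{1}}
\newcommand{\new}{\mathsf{N}}
\newcommand{\To}{\Rrightarrow}
\newcommand{\both}{\rightleftarrows}
\newcommand{\entv}{\blacktriangleright}
\newcommand{\Or}{\mathsf{or}}
\newcommand{\use}{\mathsf{use}}
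\newcommand{\sat}{\mathsf{sat}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{An Exact Linear-Logic Semantics for\\ Constraint Handling Rules with Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betz and Fr\"uhwirth gave a linear-logic semantics for Constraint Handling Rules with
Disjunction (\chrv) in which provability means reachability up to an entailment relation.
They asked whether this discrepancy can be avoided.

We give a compositional reading of \chrv\ in many-sorted intuitionistic linear logic, using
auxiliary predicates, in which provability is exactly reachability. The setting is theirs:
the equivalence-based operational semantics, and constraint theories axiomatized by
implications between existentially quantified conjunctions. No condition is placed on
programs or configurations.

As a consequence, two programs have equivalent readings if and only if they have the same
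computable configurations. For finite propositional programs, provability and program
equivalence are decidable in the new semantics, whereas both are undecidable in the earlier one.
\end{abstract}

\noindent\textbf{Keywords:} Constraint Handling Rules, linear logic, completeness, program equivalence

\section{Introduction}

A logical semantics lets us exchange questions about programs for questions about formulas.
Nothing is lost in the exchange if one configuration implies another precisely when the
second can be computed from the first. We call such a semantics \emph{exact}.

\emph{Constraint Handling Rules} (CHR) \citep{F98} is a committed-choice language whose rules
rewrite multisets of user-defined constraints in the presence of a built-in constraint theory
$CT$. Its extension \chrv\ \citep{AS98} admits disjunction in rule bodies, so that a
computation acts on a \emph{configuration} of alternative states.

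\emph{Linear logic} \citep{G87} accounts for the consumption of constraints by rules.
\citet{BF10} gave a reading of \chrv\ in its intuitionistic fragment. By their main theorem,
the reading of $S$ implies that of $T$ if and only if $S$ computes some configuration that
\emph{entails} $T$. Entailment may forget built-in constraints, hide variables, and add or
merge alternatives, so this semantics is not exact. The gap carries over to its applications.
Equivalence of configurations is recovered from logical equivalence under a compactness
assumption. Logically equivalent programs are shown to have the same data-sufficient answers
if they are analytic and confluent, and in general they do not have the same computable
configurations. Their article closes by asking whether a formalism without such discrepancies
can be extracted from linear logic.

In this article, we answer the question affirmatively. We keep their operational semantics
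and their form of constraint theories, and we define a new reading $(\cdot)^X$ such that, for
every program $\PP$ and all configurations $S,T$,
\[
 S\mapsto^* T \quad\Longleftrightarrow\quad CT^X,\ \PP^X,\ S^X\vdash T^X
\]
(Theorem~\ref{thm:exact}). The reading of configurations and rules is compositional and of
linear size. Constraints are atoms, conjunction is $\x$, and each rule is one linear
implication. The theory $CT^X$ depends only on $CT$ and the signature, and it is finite if
these are. We need auxiliary sorts and predicates, but no new connectives or inference rules,
and no additives. The theorem has the following consequences.
\begin{itemize}
\item Logical and operational equivalence of configurations coincide, without compactness.
\item Logical equivalence of programs coincides with equality of their computable
configurations, without analyticness or confluence.
\item The earlier provability relation is obtained by adding weakening for built-in
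constraints and contraction for alternatives.
\item For finite propositional programs, provability between readings of configurations and
logical equivalence of programs become decidable.
\end{itemize}

The remaining sections are arranged as follows. Sections~\ref{sec:chr} and~\ref{sec:ill}
collect what we need about \chrv\ and linear logic. Section~\ref{sec:sem} defines the exact
semantics and proves it sound and complete. Section~\ref{sec:app} contains the applications,
Section~\ref{sec:related} reviews related work, and Section~\ref{sec:concl} concludes.

\section{Constraint Handling Rules with Disjunction}\label{sec:chr}

In this section, we restate the equivalence-based semantics $\omega_e^\vee$ of \citet{BF10},
which builds on \citet{RBF09}. We write local variables with explicit quantifiers.

\subsection{The Syntax of \chrv}

We fix a countable signature of function symbols, user-defined constraint symbols and
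built-in constraint symbols. The latter include falsity $\bot$ and equality $\doteq$. The
letters $\U$ and $\B,\D$ denote conjunctions of user-defined and of built-in atoms,
respectively, and $\top$ is the empty conjunction. A \emph{generic atom} is an atom
$p(x_1,\dots,x_n)$ with distinct variables as arguments. We write $[x/t]$ for the
substitution of $t$ for $x$.

A \emph{constraint theory} $CT$ is a set of axioms $\forall(\B\to\exists\bar y.\B')$. An
existential prefix on the premise, as allowed by \citet{BF10}, can be moved into the universal
closure. By $\models$ we mean first-order consequence with $\doteq$ as equality. On formulas
of this shape, classical and intuitionistic consequence agree.

\begin{definition}[Expressions and Rules]
\emph{Expressions}, taken up to renaming of bound variables, are given by
\[
 E,F ::= \top \mid p(\bar t)\mid E\wedge F\mid E\vee F\mid \exists x.E .
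\]
An expression is \emph{flat} if it does not contain $\vee$, \emph{built-in} if it is flat and
has only built-in atoms, and a \emph{goal} if it does not contain $\exists$. A \emph{state}
is a goal with an existential prefix. Its free variables are its \emph{global} variables. A
\emph{configuration} is a disjunction of states, the empty one being $\bot$.

A \emph{rule} $r$ has the form $H_1\setminus H_2\Leftrightarrow G\mid B$, where the heads
$H_1,H_2$ are conjunctions of user-defined atoms, not both empty, the guard $G$ is a
conjunction of built-in atoms, and the body $B$ is a goal. With $\bar y$ the variables of $r$
outside its heads, we put
\[
 L_r ::= H_1\wedge H_2\wedge\exists\bar y.G, \qquad R_r ::= H_1\wedge\exists\bar y.(G\wedge B).
\]
An empty $H_1$ or $G$ is omitted. A \emph{program} is a set of rules.
\end{definition}

\subsection{The Equivalence-Based Semantics}

\begin{definition}[Equivalence of Flat States]\label{def:equiv}
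The relation $\equiv$ is the least equivalence on flat states such that:
\begin{enumerate}
\item $\wedge$ is associative and commutative with unit $\top$, quantifiers commute, and
vacuous quantifiers may be dropped;
\item $\exists\bar l.(\U[x/s]\wedge s\doteq t\wedge\B)\equiv
       \exists\bar l.(\U[x/t]\wedge s\doteq t\wedge\B)$;
\item $\exists\bar l\,\bar y.(\U\wedge\B)\equiv\exists\bar l\,\bar z.(\U\wedge\B')$ if
$CT\models\exists\bar y.\B\leftrightarrow\exists\bar z.\B'$ and $\bar y,\bar z$ do not occur in $\U$;
\item $\exists\bar l.(\U\wedge\B\wedge\bot)\equiv\bot$.
\end{enumerate}
A flat state equivalent to $\bot$ is \emph{failed}.
\end{definition}

The original definition has (2) only for $s=x$, and (3) only for the case that $\bar y,\bar z$
comprise all local variables outside $\U$. The generated relation is the same. Our (3) follows
by quantifying the remaining such variables. For our (2), add $z\doteq s$ with a new local $z$,
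pass from $\U[x/s]$ to $\U[x/z]$, exchange $z\doteq s$ for $z\doteq t$ by (3), and eliminate
$z$ again.

All four conditions preserve $CT$-satisfiability of the built-in part. Hence a flat state is
failed exactly if this part is unsatisfiable, and equivalent non-failed states have the same
multiset of user-defined symbols.

\begin{definition}[Equivalence of Expressions]
The \emph{branches} of an expression form a multiset of flat states. An atom or $\top$ is its
own only branch. The branches of $E\vee F$ are those of $E$ together with those of $F$. The
branches of $E\wedge F$ are the pairwise conjunctions, in prenex form. The branches of
$\exists x.E$ are those of $E$, prefixed by $\exists x$. We write $E\equiv F$ if some
bijection between the non-failed branches of $E$ and $F$ relates equivalent states.
\end{definition}

On configurations, this is the equivalence $\equiv_\vee$ of \citet{BF10}. Indeed, their axioms
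preserve the non-failed branches up to $\equiv$, and they allow us to split a configuration
into its branches, reorder these, and delete the failed ones. Note that $\vee$ is not
idempotent.

\begin{lemma}[Properties of Equivalence]\label{lem:algebra}
The relation $\equiv$ is preserved by $\wedge$, $\vee$, $\exists$ and substitution. Modulo
$\equiv$, expressions form a commutative semiring with sum $\vee$, product $\wedge$, zero
$\bot$ and unit $\top$, and $\exists x$ distributes over $\vee$. If $x$ is not free in $F$ or
$t$, then
\[
 \exists x.F\equiv F,\qquad \exists x.(E\wedge F)\equiv(\exists x.E)\wedge F,\qquad
 \exists x.(x\doteq t\wedge E)\equiv E[x/t].
\]
\end{lemma}

\begin{proof}
Conjoin a flat state to both sides of a condition of Def.~\ref{def:equiv}, or quantify a
variable in both, or apply a substitution to both. For (1)--(3), we obtain an instance of the
same condition, up to (1). For (4), both sides remain failed. This proves the first claim. The
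last law follows from (2) and (3) in each branch. In the other laws, both sides have the same
non-failed branches up to (1).
\end{proof}

\begin{definition}[Transitions and Observables]
We have $E\mapsto F$ in a program $\PP$ if
\[
 E\equiv\exists\bar l.(L_r\wedge C)\vee E'\quad\text{and}\quad
 F\equiv\exists\bar l.(R_r\wedge C)\vee E'
\]
for a variant $r$ of a rule of $\PP$ and a flat goal $C$ such that $\exists\bar l.(L_r\wedge C)$
is not failed. The reflexive-transitive closure on equivalence classes is $\mapsto^*$.

The set $\mathcal C_\PP(S)$ of \emph{computable configurations} of a state $S$ consists of the
classes of all $T$ with $S\mapsto^*T$. The \emph{answers} $\mathcal A_\PP(S)$ are those among
them that admit no transition. The \emph{data-sufficient answers} $\mathcal S_\PP(S)$ are
those whose non-failed branches are built-in.
\end{definition}

\citet{BF10} assume $CT$ complete, in which case their satisfiability condition on transitions
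is the non-failure condition above. We need neither completeness nor decidability of $CT$.
Allowing disjunctions in $C$, as they do, merely bundles several transitions into one.

It is convenient to treat programs as a special case of a more symmetric notion.

\begin{definition}[Rewrite Systems]
A \emph{rewrite system} $\RR$ is a set of pairs of expressions. We write $\le_\RR$ for the
least preorder on expressions that contains $\equiv$ and $\RR$ and is preserved by $\wedge$,
$\vee$, $\exists$ and substitution. A program $\PP$ is identified with
$\{(L_r,R_r)\mid r\in\PP\}$.
\end{definition}

\begin{lemma}[Reachability as a Preorder]\label{lem:reach}
For every program $\PP$, we have $E\le_\PP F$ if and only if $E\mapsto^*F$.
\end{lemma}

\begin{proof}
Clearly $\mapsto$ is contained in $\le_\PP$. For the converse, note that if
$\exists\bar l.(L_r\wedge C)$ is failed, so are all branches of $\exists\bar l.(R_r\wedge C)$.
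Dropping the non-failure condition therefore does not change $\mapsto^*$, and we drop it.
Then $L_r\mapsto R_r$. By Lemma~\ref{lem:algebra}, transitions are preserved by $\vee$ and
$\exists$, and conjoining an expression with $n$ branches turns one transition into $n$.
Transitions are also preserved by bijective renamings. Preservation by substitutions follows,
since $E[\bar x/\bar t]\equiv\exists\bar z.(\bar z\doteq\bar t\wedge E[\bar x/\bar z])$ for new
variables $\bar z$.
\end{proof}

\section{Intuitionistic Linear Logic}\label{sec:ill}

We use the usual sequent calculus for first-order intuitionistic linear logic, with
many-sorted terms. Every provable sequent has a cut-free proof \citep{G87}. In this section,
we derive the one consequence of this fact that we need. It is a form of the known
correspondence with multiset rewriting; see \citet{CS09}.

A formula is \emph{positive} if it is built from atoms by $\one$, $\x$ and $\exists$. Its prenex
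form consists of variables $\bar y$ and a multiset $\Delta$ of atoms. An \emph{instance} of the
formula is a multiset $\Delta[\bar y/\bar t]$. An \emph{opening} is an instance in which
$\bar t$ consists of distinct fresh variables. A \emph{clause} is a closed formula
$!\forall\bar x.(\gamma\lp\delta)$ with $\gamma,\delta$ positive. An infinite set of clauses in an
antecedent stands for some finite subset of it.

\begin{definition}[Runs]
Let $\Gamma$ be a set of clauses and let $\alpha,\beta$ be positive. A \emph{run} from $\alpha$
to $\beta$ is a sequence of multisets that starts with an opening of $\alpha$ and ends with an
instance of $\beta$. Each step replaces an instance of $\gamma\theta$ by an opening of
$\delta\theta$, for a clause $!\forall\bar x.(\gamma\lp\delta)$ in $\Gamma$ and a substitution
$\theta$ for $\bar x$. Here a variable counts as fresh if it is not free in $\alpha$ or $\beta$
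and occurs in no earlier multiset and in no substitution used up to that step.
\end{definition}

\begin{lemma}[From Proofs to Runs]\label{lem:run}
If $\Gamma,\alpha\vdash\beta$ is provable, then there is a run from $\alpha$ to $\beta$.
\end{lemma}

\begin{proof}
Each sequent of a cut-free proof has the form $\Gamma',\alpha_1,\dots,\alpha_n\vdash\beta'$. Here
the $\alpha_i$ and $\beta'$ are positive, and $\Gamma'$ consists of clauses of $\Gamma$, possibly
with the $!$ removed and some quantifiers instantiated. By induction on the proof, we find a
run from $\alpha_1\x\dots\x\alpha_n$ to $\beta'$.

The identity axiom and $(R\one)$ give runs without steps. The rules $(L\one)$, $(L\x)$,
$(L\exists)$, $(R\exists)$, $(L\forall)$, dereliction, weakening and contraction keep the run of
their premise. In $(L\exists)$, the eigenvariable becomes a variable of the initial opening.
For the two binary rules, we first rename the two runs so that the variables of each that are
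not free in its end formulas occur nowhere else. For $(R\x)$, we execute one run after the
other, carrying the remaining atoms along. For $(L\lp)$ on $\gamma\theta\lp\delta\theta$, the
first run produces an instance of $\gamma\theta$. One step replaces it by the opening of
$\delta\theta$ used in the second run, and we continue with that run.
\end{proof}

\section{An Exact Linear-Logic Semantics for \chrv}\label{sec:sem}

In this section, we locate the imprecision of the existing semantics
(Sect.~\ref{sec:analysis}) and define the new one (Sect.~\ref{sec:def}). We then prove its
soundness (Sect.~\ref{sec:sound}) and its completeness (Sect.~\ref{sec:complete}).

\subsection{Analysis of the Existing Semantics}\label{sec:analysis}

The reading $(\cdot)^L$ of \citet{BF10} maps $\top,\bot,\wedge,\vee,\exists$ to
$\one,\mathbf 0,\x,\oplus,\exists$. It leaves user-defined atoms unchanged and puts a $!$ on the
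built-in atoms other than $\bot$. Up to logical equivalence, a rule becomes
$!\forall(L_r^L\lp R_r^L)$. The theory $CT^L$ consists of the translated constraint theory and
substitution axioms for $\doteq$.

\emph{State entailment} $\rhd$ is the preorder generated by $\equiv$, by $S\rhd\exists x.S$, and
by the version of Def.~\ref{def:equiv}(3) with $\to$ in place of $\leftrightarrow$.
\emph{Configuration entailment} $\entv$ is the preorder generated by $\equiv$, by
$T\entv S\vee T$, and by $S_1\vee S_2\vee T\entv S_2\vee T$ for states $S_1\rhd S_2$.

\begin{theorem}[\citealp{BF10}]\label{thm:old}
For configurations $S,T$, we have $CT^L,\PP^L,S^L\vdash T^L$ if and only if $S\mapsto^*U$ and
$U\entv T$ for some configuration $U$.
\end{theorem}

Entailment cannot be removed from this theorem. Each of the valid sequents
\[
 !(x\doteq 0)\vdash\one,\qquad c(0)\vdash\exists x.c(x),\qquad \mathbf 0\vdash a,\qquad
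 a\oplus a\vdash a
\]
would assert a computation of the empty program. An exact semantics thus needs built-in
constraints that can be copied but not forgotten, a quantifier that does not abstract from
terms, and a disjunction that counts its alternatives. It must nevertheless validate every
instance of $\equiv$.

\subsection{Definition of the Semantics}\label{sec:def}

We label each constraint with the alternative it belongs to, and we give each bound variable
a linear token. Section~\ref{sec:related} names the origins of these devices.

There are four sorts. The sort of \emph{terms} (variables $x,y,z$) carries the function symbols
of CHR. The sort of \emph{labels} (variables $u,v,w$) has one constant $o$. The sort of
\emph{lists} of terms (variable $e$) has the constructors $\mathsf{nil}$ and $::$. The sort of
\emph{codes} (variables $k,k'$) has a binary constructor $\mathsf{and}$, unary constructors
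$\mathsf{ex}$ and $\mathsf{skip}$, and a constant $\code A$ for each \emph{basic constraint} $A$.
The basic constraints in variables $x_1,\dots,x_n$ are $\top$ (for $n=0$), the built-in generic
atoms, and the equations $x_n\doteq f(x_1,\dots,x_{n-1})$.

Each constraint symbol, including $\bot$ and $\doteq$, becomes an ordinary predicate with a
label as an additional argument. We further use predicates $\Or(w,u,v)$ and $\sat(w,k,e)$, a
predicate $\nu$ on terms and on labels, and a predicate $\use$ on each sort. For a variable
$\xi$ of sort term or label, and for a finite set $X$ of variables of any sorts, let
\[
 \new\xi.\alpha ::= \exists\xi.(\nu(\xi)\x\alpha),\qquad
 \use(X) ::= \bigotimes_{\zeta\in X}\use(\zeta).
\]
We call $\nu(\xi)$ the \emph{token} of $\xi$. If $X$ is the set of all free variables of $\alpha$
and $\beta$, we write
\[
 \alpha\To\beta \ ::=\ !\forall X.\bigl(\alpha\lp\beta\x\use(X)\bigr).
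\]
The two clauses $\alpha\To\beta$ and $\beta\To\alpha$ together are written $\alpha\both\beta$. The
$\use$ atoms record the terms at which a clause was applied. They will ensure that a proof
cannot be completed once it spends the token of a variable that is still in use.

\begin{definition}[Reading of Expressions and Programs]
The reading $E_w$ of an expression $E$ at a label $w$ is defined by
\begin{gather*}
 \top_w ::= \one,\qquad p(\bar t)_w ::= p(w,\bar t),\qquad
 (E\wedge F)_w ::= E_w\x F_w,\qquad (\exists x.E)_w ::= \new x.E_w,\\
 (E\vee F)_w ::= \new u\,v.\bigl(\Or(w,u,v)\x E_u\x F_v\bigr).
\end{gather*}
For a rewrite system or program $\RR$, let $\RR^X ::= \{L_w\To R_w\mid (L,R)\in\RR\}$. Finally,
let
\[
 E^X ::= E_o\x\use(\V),
\]
where $\V$ is any finite set of term variables containing the free variables of the
expressions being compared. The same $\V$ is used on both sides of a sequent.
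\end{definition}

One may think of a label as a bit that tells whether an alternative is selected. Then $o$ is
$1$, and $\Or(w,u,v)$ is the equation $w=u+v$.

Let $CT^+$ be $CT$ together with the following logically valid axioms: reflexivity, symmetry
and transitivity of $\doteq$; congruence for function symbols and built-in symbols;
$\top\to\exists y.\top$; $\top\to\exists y.\,y\doteq x$; and $A\to A$ and $\bot\to A$ for each
built-in generic atom $A$.

\begin{definition}[Reading of Constraint Theories]
The set $CT^X$ consists of four groups of clauses.

\smallskip\noindent\emph{Scope clauses}, for all applicable sorts and all function symbols $f$ of
any sort, including constants:
\begin{align*}
 &!\forall\xi.(\one\lp\use(\xi)) \tag{S1}\\
 &!\forall\xi.(\use(\xi)\x\use(\xi)\lp\use(\xi)) \tag{S2}\\
 &!\forall\bar\xi.(\use(f(\bar\xi))\lp\use(\bar\xi)) \tag{S3}\\
 &!\forall\xi.(\nu(\xi)\x\use(\xi)\lp\nu(\xi)) \tag{S4}
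\end{align*}
\emph{Branching clauses}, where $A$ is any generic atom, $\bar w=w_1,\dots,w_4$, and
\[
 \mu ::= \Or(w,u,v)\x\Or(u,w_1,w_2)\x\Or(v,w_3,w_4)\x\Or(w,u',v')\x\Or(u',w_1,w_3)\x\Or(v',w_2,w_4):
\]
\begin{align*}
 \Or(w,u,v) &\both \Or(w,v,u) \tag{B1}\\
 \new u.(\Or(w,u,w_3)\x\Or(u,w_1,w_2)) &\both \new v.(\Or(w,w_1,v)\x\Or(v,w_2,w_3)) \tag{B2}\\
 \new u\,v.(\Or(w,u,v)\x\bot_v) &\both \one \tag{B3}\\
 \new\bar w.\mu &\both \Or(w,u,v)\x\Or(w,u',v') \tag{B4}\\
 \new u'v'.\mu &\both \Or(w,u,v)\x\Or(u,w_1,w_2)\x\Or(v,w_3,w_4) \tag{B5}\\
 \Or(w,u,v)\x A_w &\both \Or(w,u,v)\x A_u\x A_v \tag{B6}\\
 \Or(w,u,v) &\both \Or(w,u,v)\x\new x.((y\doteq x)_u\x(z\doteq x)_v) \tag{B7}
\end{align*}
\emph{Constraint clauses}, for all axioms $\forall(\B\to\exists\bar y.\B')$ of $CT^+$, all generic
atoms $A=p(x_1,\dots,x_n)$ and all $1\le j\le n$:
\begin{align*}
 \B_w &\both (\B\wedge\exists\bar y.\B')_w \tag{C1}\\
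 (x_j\doteq y\wedge A)_w &\both (x_j\doteq y\wedge A[x_j/y])_w \tag{C2}\\
 (\bot\wedge A)_w &\both \bot_w \tag{C3}
\end{align*}
\emph{Code clauses}, where $A$ is any basic constraint in $x_1,\dots,x_n$:
\begin{align*}
 \sat(w,\code A,x_1::\dots::x_n::e) &\both A_w \tag{K1}\\
 \sat(w,\mathsf{and}(k,k'),e) &\both \sat(w,k,e)\x\sat(w,k',e) \tag{K2}\\
 \sat(w,\mathsf{ex}(k),e) &\both \new x.\sat(w,k,x::e) \tag{K3}\\
 \sat(w,\mathsf{skip}(k),x::y::e) &\both \sat(w,k,x::e) \tag{K4}\\
 \sat(w,k,x::e) &\both \sat(w,k,x::e)\x\sat(w,\mathsf{ex}(k),e) \tag{K5}
\end{align*}
\end{definition}

Up to renaming, $CT^X$ is finite if $CT$ and the signature are. Codes never occur in the
reading of a configuration or rule. They serve to derive, from finitely many clauses, that a
built-in constraint of any size absorbs its own existential generalization
(Lemma~\ref{lem:witness}).

\begin{example}
The rules $a\Leftrightarrow b\vee c$ and $c\wedge d\Leftrightarrow\bot$ are read, up to units, as
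\[
 a_w\To\new u\,v.(\Or(w,u,v)\x b_u\x c_v),\qquad c_w\x d_w\To\bot_w .
\]
To prove the computation $a\wedge d\mapsto^*b\wedge d$, we apply the first clause at $o$ and
split $d_o$ into $d_u\x d_v$ by (B6). The second clause, at $v$, leaves
$\Or(o,u,v)\x b_u\x d_u\x\bot_v$. Now (C3) supplies $b_v\x d_v$, and (B6) joins the copies to
$b_o\x d_o$. The scope clauses remove the $\use$ atoms, and (B3) removes the labels $u,v$.
\end{example}

\subsection{Soundness of the Exact Semantics}\label{sec:sound}

We fix a rewrite system $\RR$ and put $\Gamma=CT^X\cup\RR^X$. For formulas $\alpha,\beta$, we write
$\alpha\sqsubseteq\beta$ if $\Gamma,\alpha\vdash\beta\x\use(X)$ for some finite set $X$ of variables.
The first lemma lets us disregard $\use$ atoms for the rest of this subsection.

\begin{lemma}[Properties of $\sqsubseteq$]\label{lem:scope}\leavevmode
\begin{enumerate}
\item The relation $\sqsubseteq$ is a preorder, and it is preserved by $\x$, $\new$ and
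substitution. We have $\alpha\sqsubseteq\beta$ whenever $\alpha\vdash\beta$ or
$\Gamma\vdash\alpha\To\beta$.
\item If $\alpha\sqsubseteq\beta$, then $\Gamma,\alpha\vdash\beta\x\use(X)$ for every finite $X$
that contains the free variables of $\alpha$ and $\beta$. In particular,
$\Gamma\vdash\alpha\To\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Transitivity and preservation by $\x$ follow from (S2). By (S3) and (S2), an atom $\use(t)$
yields $\use(X)$ for the set $X$ of variables of $t$. This gives preservation by substitution.
From $\Gamma,\alpha\vdash\beta\x\use(X)$, the clause (S4) and the rules for $\exists$ give
\[
 \Gamma,\new\xi.\alpha\vdash(\new\xi.\beta)\x\use(X\setminus\{\xi\}). \tag{$*$}
\]
The remaining claims are immediate.

(2) By (S1), we can enlarge $X$. It remains to remove a variable $\xi$ that is not free in
$\alpha$ or $\beta$. If $\xi$ is a label, list or code variable, we substitute $o$, $\mathsf{nil}$ or
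$\code\top$ for it and apply (S3). If it is a term variable, we use $(*)$. The clauses (C1) for
$\top\to\exists y.\top$ have no universal variables and make $\new\xi.\one$ equivalent to $\one$.
Hence the two vacuous binders in $(*)$ can be dropped. The last claim follows by $(R\lp)$,
$(R\forall)$ and $(R!)$.
\end{proof}

We write $\alpha\approx\beta$ if $\alpha\sqsubseteq\beta\sqsubseteq\alpha$. For expressions,
$E\approx F$ means $E_w\approx F_w$ for a label variable $w$. This relation is preserved by
$\wedge$, $\vee$, $\exists$ and substitution, and our task is to show that it contains $\equiv$.

A \emph{rearrangement} of a formula uses associativity, commutativity and the unit of $\x$,
renames or exchanges $\new$-binders, or moves a factor in which $\xi$ is not free across
$\new\xi$. Rearrangements are logical equivalences, and we use them silently. We also use
$\exists y.\top\approx\top$ and $\B\approx\B\wedge\B$, which hold by (C1).

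\begin{lemma}[Equality]\label{lem:equality}
For every expression $E$, we have $s\doteq t\wedge E[x/s]\approx s\doteq t\wedge E[x/t]$. If $x$
does not occur in $t$, then $\exists x.(x\doteq t\wedge E)\approx E[x/t]$.
\end{lemma}

\begin{proof}
We prove the first claim by induction on $E$. Let $E$ be an atom. The clauses (C1) for
reflexivity and congruence give $s\doteq t\approx s\doteq t\wedge\D$, where $\D$ contains
$t'[x/s]\doteq t'[x/t]$ for each subterm $t'$ of $E$. We replace the arguments of $E[x/s]$ one
at a time by (C2), and then remove $\D$ by the same equivalence. The cases $\top$, $\wedge$ and
$\exists$ are immediate. For a disjunction, (B6) turns $(s\doteq t)_w$ into
$(s\doteq t)_u\x(s\doteq t)_v$. We apply the induction hypothesis at $u$ and $v$ and then
reverse (B6).

The second claim follows from the first with $s=x$, because $\exists x.\,x\doteq t\approx\top$ by (C1).
\end{proof}

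\begin{lemma}[Branching]\label{lem:branch}
For all expressions $E,F$:
\begin{enumerate}
\item $\Or(w,u,v)\x\new x.(E_u\x F_v)\approx\Or(w,u,v)\x(\exists x.E)_u\x(\exists x.F)_v$;
\item $\Or(w,u,v)\x E_w\approx\Or(w,u,v)\x E_u\x E_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $y,z$ be new. By Lemma~\ref{lem:equality}, the left side is equivalent to
\[
 \Or(w,u,v)\x\new y\,z.\bigl(E[x/y]_u\x F[x/z]_v\x\new x.((y\doteq x)_u\x(z\doteq x)_v)\bigr),
\]
and (B7) removes the last factor.

(2) We use induction on $E$. Atoms are covered by (B6), and $\top$ and $\wedge$ are immediate.
For $\exists$, we use the induction hypothesis and then (1). For a disjunction, we apply (B4),
the induction hypothesis and (B5), in this order:
\begin{align*}
 &\Or(w,u,v)\x\new u'v'.(\Or(w,u',v')\x E_{u'}\x F_{v'})\\
 \approx{}&\new u'v'\bar w.(\mu\x E_{u'}\x F_{v'})\\
 \approx{}&\new u'v'\bar w.(\mu\x E_{w_1}\x E_{w_3}\x F_{w_2}\x F_{w_4})\\
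 \approx{}&\Or(w,u,v)\x\new\bar w.\bigl(\Or(u,w_1,w_2)\x E_{w_1}\x F_{w_2}\x
            \Or(v,w_3,w_4)\x E_{w_3}\x F_{w_4}\bigr).
\end{align*}
The last line is a rearrangement of $\Or(w,u,v)\x(E\vee F)_u\x(E\vee F)_v$.
\end{proof}

We turn to the constraint theory. Say that $E$ \emph{absorbs} $F$ if $E\approx E\wedge F$. This
relation is transitive: if also $F\approx F\wedge F'$, then
$E\approx E\wedge F\approx E\wedge F\wedge F'\approx E\wedge F'$.

\begin{lemma}[Witnesses]\label{lem:witness}
If $E$ is a built-in expression, then $E[x/t]$ absorbs $\exists x.E$.
\end{lemma}

\begin{proof}
Call a built-in expression $F$ \emph{coded over} a list $e$ of distinct variables if
$\sat(w,k,e)\approx F_w$ for some closed code $k$. By (K2), conjunctions of expressions coded
over $e$ are coded over $e$. By (K3), $\exists x.F$ is coded over $e$ if $F$ is coded over $x::e$.
We show that $F$ is coded over every $e$ that contains its free variables.

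We first treat $y\doteq t$ over $y::e$, where $e$ contains the variables of $t$, by induction on
$t$. If $t$ is the $i$-th variable of $e$, then $\mathsf{skip}^{i-1}(\code{x_1\doteq x_2})$ is a
suitable code, by (K4) and (K1). If $t=f(t_1,\dots,t_m)$, Lemma~\ref{lem:equality} gives, for new
variables $z_i$,
\[
 y\doteq t\ \approx\ \exists z_m.\bigl(z_m\doteq t_m\wedge\dots\wedge
 \exists z_1.(z_1\doteq t_1\wedge y\doteq f(z_1,\dots,z_m))\dots\bigr).
\]
The innermost equation is coded over $z_1::\dots::z_m::y::e$ by (K1). Each $z_i\doteq t_i$ is
coded over $z_i::\dots::z_m::y::e$ by the induction hypothesis. Hence the whole expression is
coded over $y::e$. A built-in atom $p(t_1,\dots,t_m)$ is handled in the same way, with
$p(z_1,\dots,z_m)$ innermost, and $\top$ is coded by $\code\top$. The general case follows by
induction on $F$.

Now let $e$ list the free variables of $\exists x.E$, and let $k$ code $E$ over $x::e$.
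Substitution gives $\sat(w,k,t::e)\approx E[x/t]_w$, and (K3) gives
$\sat(w,\mathsf{ex}(k),e)\approx(\exists x.E)_w$. The lemma follows from (K5).
\end{proof}

\begin{lemma}[Application of $CT$]\label{lem:theory}
If $CT\models\exists\bar x.\B\leftrightarrow\exists\bar y.\B'$, then
$\exists\bar x.\B\approx\exists\bar y.\B'$.
\end{lemma}

\begin{proof}
Rename $\bar x$ so that it is not free in $\exists\bar y.\B'$. Then
$CT\models\B\to\exists\bar y.\B'$. We show that $\B$ absorbs $\exists\bar y.\B'$. This gives
$\exists\bar x.\B\approx(\exists\bar x.\B)\wedge(\exists\bar y.\B')$, and the lemma follows by symmetry.

We use the chase \citep{BV84}. Start with the atoms of $\B$, and call the free variables of $\B$
and $\exists\bar y.\B'$ \emph{available}. A step instantiates the universal variables of an
axiom of $CT^+$ by terms over available variables, such that all atoms of the premise are
present. It adds the atoms of the conclusion, with new variables for the existential ones,
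and these become available. We schedule the steps so that every possible step is eventually
taken. Let $M$ be the set of all atoms obtained. Because of the axiom $\top\to\exists y.\top$,
some variable is eventually available.

If $\bot\in M$, then $M$ contains all built-in atoms over the available variables. Otherwise,
the terms over these variables, modulo the equations in $M$, form a model of $CT$ in which
exactly the atoms of $M$ hold. This model satisfies $\B$. In either case, $M$ contains the
atoms of $\B'[\bar y/\bar t]$ for some $\bar t$, and so does the conjunction $\D$ reached after
finitely many steps.

Each step is an instance of (C1), up to duplication of atoms. Hence $\B\approx\exists\bar z.\D$,
where $\bar z$ are the new variables. By duplication, $\D$ absorbs $\B'[\bar y/\bar t]$. By
transitivity and Lemma~\ref{lem:witness}, used once for each variable in $\bar y$, it absorbs
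$\exists\bar y.\B'$. As $\bar z$ is not free in that expression, $\exists\bar z.\D$ absorbs it too.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $E\le_\RR F$, then $CT^X,\RR^X\vdash E_w\To F_w$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scope}, it suffices to prove $E_w\sqsubseteq F_w$. This relation between $E$
and $F$ is a preorder, contains $\RR$, and is preserved by $\wedge$, $\vee$, $\exists$ and
substitution. We show that it contains $\equiv$.

On flat states, conditions (1)--(4) of Def.~\ref{def:equiv} hold for $\approx$. For (1), use
rearrangement and $\exists y.\top\approx\top$. Conditions (2) and (3) follow from
Lemmas~\ref{lem:equality} and~\ref{lem:theory}, and (4) follows from (C3) and (1).

By (B1) and (B2), $\vee$ is commutative and associative modulo $\approx$. By
Lemma~\ref{lem:branch}, both $\exists$ and $\wedge$ distribute over it. Every expression is
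therefore $\approx$-equivalent to the disjunction of its branches. It remains to delete failed
branches. For a flat state $S$, we have $\bot\approx S\wedge\bot$, and so
Lemma~\ref{lem:branch}(2) and (B3) give
\[
 (S\vee\bot)_w\approx\new u\,v.(\Or(w,u,v)\x S_u\x S_v\x\bot_v)
 \approx S_w\x\new u\,v.(\Or(w,u,v)\x\bot_v)\approx S_w .
\]
Thus every expression is $\approx$-equivalent to the disjunction of its non-failed branches, or
to $\bot$ if there are none. It follows that $\approx$ contains $\equiv$.
\end{proof}

\subsection{Completeness of the Exact Semantics}\label{sec:complete}

A proof may instantiate clauses in unintended ways, and the multisets of its run need not be
readings of expressions. We first show that a run between two readings respects the scopes of
variables. We then assign an expression to each of its multisets.

Fix a run from $E^X$ to $F^X$ with clauses in $CT^X\cup\RR^X$. A variable is \emph{live} in a
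multiset $\Delta$ if it belongs to $\V$ or its token belongs to $\Delta$.

\begin{lemma}[Scopes]\label{lem:live}
In each multiset of the run, the arguments of the $\nu$ atoms are pairwise distinct variables
outside $\V$, and every variable that occurs is live.
\end{lemma}

\begin{proof}
The first claim holds initially. It is preserved because (S4) returns the token it consumes,
and all other clauses produce tokens only for fresh variables.

For the second claim, suppose that $\xi$ occurs in $\Delta$ without being live, and consider the
next step, with substitution $\theta$. As $\xi$ is not fresh, it does not become live. We show
that it still occurs. This is clear unless it occurs in a consumed atom. Every existential
variable on the left of a clause is bound by $\new$, so its witness has a token in $\Delta$ and
is a live variable. Hence $\xi$ occurs in $\zeta\theta$ for a universal variable $\zeta$ of the
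clause. In each of our clauses, every universal variable occurs on the right, so $\xi$ occurs
after the step.

A variable that occurs without being live thus persists to the last multiset. That multiset
is an instance of $F_o\x\use(\V)$. Its witnesses have tokens, and its other variables lie in
$\V$. This is a contradiction.
\end{proof}

In particular, no list or code variables occur in the run. All codes are therefore closed, and
all lists have the form $t_1::\dots::t_m::\mathsf{nil}$. For such $k$ and $e$, we define a
built-in expression $k[e]$ by recursion on $k$:
\begin{align*}
 \code A[t_1::\dots::t_n::e] &::= A[\bar x/\bar t], &
 \mathsf{and}(k,k')[e] &::= k[e]\wedge k'[e],\\
 \mathsf{skip}(k)[s::t::e] &::= k[s::e], &
 \mathsf{ex}(k)[e] &::= \exists x.k[x::e]\quad(x\text{ not in }e).
\end{align*}
If the list is too short for the relevant equation, the result is $\top$. The case distinction
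depends only on $k$ and the length of $e$. Hence $k[e\theta]=k[e]\theta$ for every substitution
$\theta$ of term variables.

\begin{definition}[Values]
A formula is \emph{scoped} if it is built by $\one$, $\x$ and $\new$ from atoms other than
tokens, and has no list or code variables. Let $\rho$ map labels to $\{0,1\}$, with $\rho(o)=1$.
Write $E^1=E$ and $E^0=\top$. The \emph{value} of a scoped formula is the following expression:
\begin{align*}
 |\one|_\rho=|\use(t)|_\rho &::= \top, &
 |\alpha\x\beta|_\rho &::= |\alpha|_\rho\wedge|\beta|_\rho,\\
 |p(w,\bar t)|_\rho &::= p(\bar t)^{\rho(w)}, &
 |\new x.\alpha|_\rho &::= \exists x.|\alpha|_\rho,\\
 |\sat(w,k,e)|_\rho &::= k[e]^{\rho(w)}, &
 |\new u.\alpha|_\rho &::= |\alpha|_{\rho[u\mapsto0]}\vee|\alpha|_{\rho[u\mapsto1]}.
\end{align*}
Finally, $|\Or(w,u,v)|_\rho$ is $\top$ if $\rho(w)=\rho(u)+\rho(v)$ in the integers, and $\bot$
otherwise.
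\end{definition}

Every free variable of $|\alpha|_\rho$ is free in $\alpha$. By Lemma~\ref{lem:algebra},
rearrangement therefore preserves values up to $\equiv$.

\begin{lemma}[Values of Readings]\label{lem:value}
For every expression $E$, we have $|E_w|_\rho\equiv E^{\rho(w)}$.
\end{lemma}

\begin{proof}
We use induction on $E$. Only $E\vee F$ needs comment. If $\rho(w)=0$, the only values of $(u,v)$
that satisfy the $\Or$ atom are $(0,0)$, and they contribute $\top$. If $\rho(w)=1$, they are
$(1,0)$ and $(0,1)$, and they contribute $E$ and $F$.
\end{proof}

\begin{lemma}[Values of Clauses]\label{lem:valid}
Let $\alpha\To\beta$ be a clause of $CT^X\cup\RR^X$ other than a scope clause. Let $\theta$
instantiate its universal variables by terms without list or code variables. Then
$|\alpha\theta|_\rho\le_\RR|\beta\theta|_\rho$ for every $\rho$.
\end{lemma}

\begin{proof}
Through $\theta$ and $\rho$, each universal label variable receives a value in $\{0,1\}$, which we
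denote by the variable itself. We allow arbitrary values, so it does not matter whether
$\theta$ identifies labels.

The clauses of $\RR^X$ and (C1)--(C3) have the form $L_w\To R_w$ with $L\le_\RR R$. For
(C1)--(C3), we even have $L\equiv R$ by Def.~\ref{def:equiv}. By Lemma~\ref{lem:value}, both
values are equivalent to $\top$ if $w=0$. If $w=1$, they are equivalent to $L\theta$ and
$R\theta$, and $L\theta\le_\RR R\theta$.

For the other clauses, the two values are equivalent. In (B1)--(B5), each value is a
disjunction of copies of $\top$, one for each solution in the bound labels, so we count
solutions.
\begin{itemize}
\item (B1) is clear. In (B2), each side has one solution if $w=w_1+w_2+w_3$, and none otherwise.
\item In (B3), the factor $\bot_v$ excludes $v=1$. The only solution is $u=w$, $v=0$.
\item The formula $\mu$ describes a $2\times2$ matrix $\bar w$ with row sums $u,v$, column sums
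$u',v'$ and total $w\le1$. In (B4), if $w=u+v=u'+v'$, there is exactly one such matrix. It is
zero if $w=0$, and otherwise has a single $1$, in the selected row and column. In (B5), if the
three equations on the right hold, the column sums are determined, are at most $1$, and add
up to $w$. In both clauses, the left side has no solution if an equation on the right fails.
\end{itemize}
In (B6) and (B7), both values are equivalent to $\bot$ unless $w=u+v$. In that case, at most one
of $u,v$ is $1$. This gives $A^w\equiv A^u\wedge A^v$, and
$\exists x.((s\doteq x)^u\wedge(t\doteq x)^v)\equiv\top$ for terms $s,t$ without $x$.

In (K1)--(K5), both values are equivalent to $\top$ if $w=0$. If $w=1$, then (K1)--(K4) are the
defining equations of $k[e]$. For (K5), take $x$ new. The expression $k[t::e]$ equals
$k[x::e][x/t]$ and thus implies $\exists x.k[x::e]$, so Def.~\ref{def:equiv}(3) applies.
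\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $CT^X,\RR^X,E^X\vdash F^X$, then $E\le_\RR F$.
\end{theorem}

\begin{proof}
Take a run by Lemma~\ref{lem:run}. For a multiset $\Delta$ of the run, let $\widehat\Delta$ be the
product of its atoms other than tokens, prefixed by $\new\xi$ for each token $\nu(\xi)$. By
Lemma~\ref{lem:live}, this is a scoped formula with free variables in $\V$. Its value
$|\widehat\Delta|$ does not depend on $\rho$.

In the first and the last multiset, the witnesses are distinct variables outside $\V$. The
corresponding formulas are thus rearrangements of $E^X$ and $F^X$. By Lemma~\ref{lem:value},
their values are equivalent to $E$ and $F$. It remains to show
$|\widehat\Delta|\le_\RR|\widehat{\Delta'}|$ for each step from $\Delta$ to $\Delta'$.

A scope clause changes only $\use$ atoms, so it preserves the value up to $\equiv$. Consider
any other clause $\alpha\To\beta$, with universal variables $\bar\zeta$ and substitution $\theta$.
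Let $\Phi$ be the part of $\Delta$ that is not consumed. Let $\bar\xi$ be the variables with a
token in $\Phi$, and let $\varphi$ be the product of the other atoms of $\Phi$.

By Lemma~\ref{lem:live}, the witnesses for the bound variables of $\alpha\theta$ are distinct
variables outside $\V$. The step consumes their only tokens. They are therefore not live in
$\Delta'$, and by the same lemma they do not occur there. Since $\Delta'$ contains $\Phi$ and the
atoms $\use(\bar\zeta\theta)$, they occur neither in $\Phi$ nor in $\bar\zeta\theta$. The variables
of the opening of $\beta\theta$ have the same property, by freshness. Consequently,
$\widehat\Delta$ and $\widehat{\Delta'}$ are rearrangements of
\[
 \new\bar\xi.(\varphi\x\alpha\theta)\qquad\text{and}\qquad
 \new\bar\xi.(\varphi\x\beta\theta\x\use(\bar\zeta\theta)).
\]
The terms $\bar\zeta\theta$ occur in $\Delta'$, so they contain no list or code variables, and
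Lemma~\ref{lem:valid} applies. As $\le_\RR$ is preserved by $\wedge$, $\vee$ and $\exists$, we obtain
$|\widehat\Delta|\le_\RR|\widehat{\Delta'}|$.
\end{proof}

We can now state our main result.

\begin{theorem}[Exact Soundness and Completeness]\label{thm:exact}
Let $CT$ be a set of axioms $\forall(\B\to\exists\bar y.\B')$, let $\PP$ be a \chrv\ program, and
let $S,T$ be configurations. The following are equivalent:
\begin{enumerate}
\item $S\mapsto^*T$ in $\PP$;
\item $CT^X,\PP^X\vdash S_w\To T_w$;
\item $CT^X,\PP^X,S^X\vdash T^X$.
\end{enumerate}
The same holds for arbitrary expressions $S,T$, and for an arbitrary rewrite system $\RR$ in
place of $\PP$ if (1) is replaced by $S\le_\RR T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reach}, it suffices to treat rewrite systems. Theorem~\ref{thm:sound} gives
(1)$\Rightarrow$(2), and Theorem~\ref{thm:complete} gives (3)$\Rightarrow$(1). From (2),
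Lemma~\ref{lem:scope} yields $S_o\sqsubseteq T_o$, and then
$CT^X,\RR^X,S_o\vdash T_o\x\use(\V)$. Now (3) follows by (S2).
\end{proof}

\section{Application}\label{sec:app}

In this section, we apply Theorem~\ref{thm:exact} to observables and to the comparison of
programs. We then show that exactness also affects decidability. We abbreviate
$CT^X,\RR^X,S^X\vdash T^X$ as $S\Vdash_\RR T$.

\subsection{Reasoning About Observables}

\begin{corollary}[Equivalence and Observables]\label{cor:obs}\leavevmode
\begin{enumerate}
\item For all configurations $S,T$, we have $S\equiv T$ if and only if $S\Vdash_\emptyset T$. This
is also equivalent to logical equivalence of $S^X$ and $T^X$ under $CT^X$.
\item For a state $S$, the set $\mathcal C_\PP(S)$ consists of the classes of all $T$ with
$S\Vdash_\PP T$. The set $\mathcal S_\PP(S)$ consists of the classes of those such $T$ that
contain no user-defined atom.
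\item Let $\PP^\tau$ arise from $\PP$ by conjoining a nullary user-defined atom $\tau$, new to
$\PP$ and $T$, to each body. Then the class of $T$ lies in $\mathcal A_\PP(S)$ if and only if
$S\Vdash_\PP T$ and, for all $T'$, $T\Vdash_{\PP^\tau}T'$ implies $T\Vdash_\emptyset T'$.
\end{enumerate}
\end{corollary}

\begin{proof}
Claims (1) and (2) are instances of Theorem~\ref{thm:exact}. For (3), note that $T$ has a
transition in $\PP$ exactly if it has one in $\PP^\tau$. A transition from $T$ in $\PP^\tau$
decreases the number of non-failed branches without $\tau$, so it leaves the class of $T$.
\end{proof}

The earlier provability relation is a special case of the new one. Let $\W$ be the rewrite
system that consists of the \emph{weakening} pairs $(A,\top)$, for all built-in generic atoms
$A$ including $\bot$, and the \emph{contraction} pair $(\top\vee\top,\top)$.

\begin{proposition}[Recovering Entailment]
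For all programs $\PP$ and configurations $S,T$, we have $CT^L,\PP^L,S^L\vdash T^L$ if and only
if $S\Vdash_{\PP\cup\W}T$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:exact}, the right side means $S\le_{\PP\cup\W}T$. The relation
$CT^L,\PP^L,E^L\vdash F^L$ is a preorder on expressions. It is preserved by $\wedge$, $\vee$,
$\exists$ and substitution, and it contains $\PP$ and $\W$. It contains $\equiv$ by
Theorem~\ref{thm:old}, since $E^L$ is logically equivalent to the reading of the disjunction of
the branches of $E$. Hence it contains $\le_{\PP\cup\W}$.

For the converse, Theorem~\ref{thm:old} reduces the claim to showing that $\entv$ is contained in
$\le_\W$. Every built-in expression is $\le_\W\top$. If
$CT\models\exists\bar y.\B\to\exists\bar z.\B'$, then
$\exists\bar y.\B\equiv(\exists\bar y.\B)\wedge(\exists\bar z.\B')\le_\W\exists\bar z.\B'$. For a new
$z$, we have $S\equiv\exists z.(z\doteq x\wedge S[x/z])\le_\W\exists x.S$. So $\rhd$ is contained in
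$\le_\W$. Finally, $T\equiv(\bot\wedge S)\vee T\le_\W S\vee T$, and $S_1\rhd S_2$ gives
$S_1\vee S_2\le_\W S_2\wedge(\top\vee\top)\le_\W S_2$.
\end{proof}

\subsection{Comparison of Programs}

Following \citet{BF10}, we call two programs \emph{$\mathcal C$-equivalent} if
$\mathcal C_{\PP_1}(S)=\mathcal C_{\PP_2}(S)$ for all states $S$, and similarly for $\mathcal S$
and $\mathcal A$. Their readings are \emph{logically equivalent} if each of them, together with
the reading of $CT$, proves every formula of the other.

\begin{theorem}[Program Equivalence]\label{thm:programs}
Let $\PP_1,\PP_2$ be \chrv\ programs. Then $CT^X,\PP_1^X$ proves every clause of $\PP_2^X$ if and
only if $\mathcal C_{\PP_2}(S)\subseteq\mathcal C_{\PP_1}(S)$ for all states $S$. In particular,
$\PP_1^X$ and $\PP_2^X$ are logically equivalent if and only if the programs are
$\mathcal C$-equivalent. In that case they are $\mathcal S$-equivalent. They are also
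$\mathcal A$-equivalent if neither has a transition of the form $T\mapsto T$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exact}, the logical condition says that $L_r\mapsto^*R_r$ in $\PP_1$ for all
$r\in\PP_2$. This follows from the inclusion, as $L_r$ is equivalent to a state. Conversely, it
implies that $\le_{\PP_2}$ is contained in $\le_{\PP_1}$, and Lemma~\ref{lem:reach} gives the
inclusion. The set $\mathcal S_\PP(S)$ is determined by $\mathcal C_\PP(S)$. Without transitions
$T\mapsto T$, a class admits no transition exactly if no other class is reachable from it.
\end{proof}

\begin{example}
The programs $\{a\Leftrightarrow\top\}$ and $\{a\Leftrightarrow\top\vee\top\}$ have equivalent
readings under $(\cdot)^L$. Over a consistent theory, they give different data-sufficient
answers for $a$. By Theorem~\ref{thm:programs}, their exact readings are inequivalent.
\end{example}

Of the three operational equivalences, only $\mathcal C$-equivalence admits an effective
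characterization by provability in general.

\begin{proposition}[Limits of Logical Characterization]
Let $CT$ be the theory of syntactic equality over a constant $0$ and a unary symbol $s$.
Neither $\mathcal S$-equivalence nor $\mathcal A$-equivalence of finite programs is recursively
enumerable. Hence neither coincides with logical equivalence under a computable translation
into a logic with recursively enumerable provability.
\end{proposition}

\begin{proof}
Take a deterministic two-counter machine with initial state $q_0$ that stops only in $q_f$.
Write an increment of the first counter as $q(x,y)\Leftrightarrow q'(s(x),y)$. Write a test with
decrement as $q(s(x),y)\Leftrightarrow q'(x,y)$ and $q(0,y)\Leftrightarrow q''(0,y)$. Treat the
second counter likewise. Let $\PP_1$ consist of these rules, $q_f(x,y)\Leftrightarrow\top$ and
$a\Leftrightarrow a$. Let $\PP_2=\PP_1\cup\{a\Leftrightarrow q_0(0,0)\}$.

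If the machine halts from $(0,0)$, then $a$ has a data-sufficient answer in $\PP_2$ and no answer
in $\PP_1$. Suppose that it does not halt. No rule causes failure, and a descendant of $a$ can
always be rewritten and never disappears. So a state with $a$ in a non-failed branch has no
answer in either program. On all other states, the programs behave identically. Each of the
two equivalences therefore holds exactly if the machine does not halt.
\end{proof}

\subsection{Propositional Programs}

A program or configuration is \emph{propositional} if its only atoms are $\bot$ and nullary
user-defined atoms. We use the decidability of reachability for vector addition systems with
states, or equivalently for Petri nets \citep{M84}.

\begin{theorem}[Decidability]\label{thm:decide}
Let $CT$ be consistent. For finite propositional programs and propositional configurations:
\begin{enumerate}
\item the relation $S\Vdash_\PP T$ and logical equivalence of $\PP_1^X$ and $\PP_2^X$ are decidable;
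\item the relation $CT^L,\PP^L,S^L\vdash T^L$ and logical equivalence of $\PP_1^L$ and $\PP_2^L$ are
undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Theorem~\ref{thm:exact}, both problems reduce to finitely many questions $S\mapsto^*T$.
Non-failed branches correspond to vectors in $\mathbb N^d$. Rules with $\bot$ in the guard can be
discarded. Any other rule is given by vectors $h,b_1,\dots,b_m$ with $m\ge0$. It replaces a
branch $v\ge h$ by the branches $v-h+b_i$.

We first compute the set $Z$ of branches $v$ with $v\mapsto^*\bot$, by backward saturation as in
\citet{ACJT96}. Let $Z_0=\emptyset$. Let $Z_{n+1}$ consist of $Z_n$ and all $v$ such that, for some
rule, $v\ge h$ and every $v-h+b_i$ lies in $Z_n$. Then $Z=\bigcup_nZ_n$. Each $Z_{n+1}$ is upward
closed, and its minimal elements can be computed from those of $Z_n$. By Dickson's lemma, we
reach an $n$ with $Z_{n+1}=Z_n$, and then $Z=Z_n$.

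Branches evolve independently. By trying all distributions of the branches of $T$ among those
of $S$, we reduce the problem to deciding $s\mapsto^*t_1\vee\dots\vee t_k$ for vectors $s,t_j$. For
$k=0$, this means $s\in Z$.

For $k\ge1$, we build a vector addition system with $k$ groups $v_1,\dots,v_k$ of $d$ counters.
Its control states are the partitions of $\{1,\dots,k\}$. A block $I$ represents the branch from
which exactly the $t_j$ with $j\in I$ will descend. All $v_j$ with $j\in I$ hold this branch $v$,
so nothing has to be copied when it splits. A transition chooses a block $I$, a rule and a map
$g\colon I\to\{1,\dots,m\}$. It tests that $v\ge h$ and that $v-h+b_i\in Z$ for all $i\notin g(I)$.
It then adds $b_{g(j)}-h$ to $v_j$ for each $j\in I$, and it splits $I$ into the non-empty fibres
of $g$. The test defines an upward closed set with computable minimal elements, so it can be
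carried out by subtracting and restoring one of them.

We ask whether this system leads from one block and $(s,\dots,s)$ to singleton blocks and
$(t_1,\dots,t_k)$. A derivation yields such a path if we keep only its steps on ancestors of the
$t_j$. A path yields a derivation if we let all side branches fail, which is possible as they
lie in $Z$. This proves (1).

(2) We use the zero test of \citet{LMSS92}. Represent the counters of a machine as above by
copies of $a$ and $b$. An increment of $a$ becomes $q\Leftrightarrow q'\wedge a$. A test with
decrement becomes $q\wedge a\Leftrightarrow q'$ and $q\Leftrightarrow q''\vee z_a$. We add
\[
 z_a\wedge b\Leftrightarrow z_a,\qquad z_a\Leftrightarrow\top,\qquad
 q_f\wedge a\Leftrightarrow q_f,\qquad q_f\Leftrightarrow\top,
\]
and treat $b$ symmetrically. Call this program $\PP$. No branch ever fails. By
Theorem~\ref{thm:old}, $CT^L,\PP^L,q_0\vdash\one$ therefore holds exactly if $q_0$ computes a
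configuration $\top\vee\dots\vee\top$. A branch with $z_a$ can be emptied exactly if it contains no
$a$. Hence such a configuration is computable exactly if the machine halts. The same sequent
holds exactly if $\PP$ and $\PP\cup\{q_0\Leftrightarrow\top\}$ have equivalent readings under
$(\cdot)^L$.
\end{proof}

The difference is due to contraction. An exact target fixes the number of surviving branches,
and with it the number of zero tests.

\section{Related Work}\label{sec:related}

A linear-logic reading of pure CHR was given by \citet{BF05}, and independently by Bouissou
(see the survey by \citealp{SWSK10}). The closest predecessor of our work is \citet{BF10}, from
which we take the operational semantics, the observables and the question. We know of no
earlier reading of \chrv\ in linear logic whose provability relation is reachability itself.

For linear concurrent constraint programming (LCC), \citet{FRS01} characterize observables by
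provability, up to entailment of constraints. \citet{Ma10} gives translations between LCC and
CHR. \citet{H11} studies observational equivalences for LCC and transfers them to CHR. His
logical equivalence implies may-testing equivalence and is strictly finer than it.
\citet{S18} proposes a dedicated proof-theoretical semantics for CHR, proves it sound and
complete for the operational semantics $\omega_t$, and translates it into linear logic.
Propagation histories, which $\omega_t$ has, are outside the scope of the present article.

Binding a variable together with a linear resource is a technique from graph transformation.
\citet{TH10} add a quantifier of this kind to linear logic. \citet{P25} uses ordinary
existential quantifiers with a node predicate $\nu$, as in our $\new$, and proves an exact
correspondence between provability and hypergraph derivations. There, objects are compared up
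to isomorphism and there are no function symbols. Here, they are compared modulo a constraint
theory and distributive laws, and clauses may be instantiated by arbitrary terms.
Lemma~\ref{lem:live} plays the role of the dangling condition of graph rewriting.

Replacing a disjunction by conjuncts guarded with Boolean labels is the idea of the contexted
constraints of \citet{MK91}. We count the assignments to the labels, where they ask for
satisfiability. Our codes follow the method of finite axiomatization by additional predicates
\citep{K52,CV58}, with variable-free notation in the manner of \citet{Q60}.

\section{Conclusion}\label{sec:concl}

Our first contribution is a linear-logic semantics for \chrv\ in which provability is
reachability under $\omega_e^\vee$, for all programs and configurations over constraint theories
with axioms $\forall(\B\to\exists\bar y.\B')$. The entailment relation of the earlier completeness
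theorem is accounted for by weakening of built-in constraints and contraction of alternatives.

Our second contribution concerns programs. Any recursively enumerable relation can be encoded
in first-order linear logic by writing an interpreter for it. Our reading is compositional and
maps rules to implications, and such an implication is provable exactly if the rule is
operationally derivable. Logical equivalence of programs is therefore $\mathcal C$-equivalence,
and it is decidable for finite propositional programs.

Exactness has a price. The background theory is larger, and disjunction is no longer a single
connective. For safety properties that are insensitive to entailment, the earlier reading
remains the simpler tool. We have not determined whether the codes can be removed while keeping
the theory finite, or whether the method extends to operational semantics that fix an order of
execution.

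\end{document}
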